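# Transformers Have No Edge of Chaos: A Sharp Trade-off between Rank Collapse and Exploding Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The token representations of a deep Transformer tend to collapse at initialization, and scaling the residual branches by $1/\sqrt L$ prevents this. In fully connected networks, the analogous problem can be treated without such scaling, by tuning the activation and the weight variances to the edge of chaos. We prove that POST-LN Transformers admit no such tuning. For all activations, variances and softmax temperatures, which may change with the layer subject to a uniform bound, the squared gradient is at least the surviving fraction of token diversity times $\exp(c\sum_\ell\alpha_\ell^2)$. Here $\alpha_\ell$ is the strength of the $\ell$-th attention branch. Hence the $1/\sqrt L$ scaling of attention is necessary. The inequality holds with high probability for every fixed input. At constant attention strength, it requires only a width nearly linear in the sequence length and polylogarithmic in the depth, and polylogarithmically many heads. For uniform attention and branches of standard strength, the rate is $(4/3)^L$, and the base $4/3$ is optimal. We also prove an exponential trade-off for causal attention and a polynomial one for PRE-LN.

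## 1 Introduction

Transformers (Vaswani et al., 2017) are built by stacking many blocks, and training them requires signals to survive the stack. At initialization this can fail in two ways. The tokens may become aligned, which is known as *rank collapse* (Dong et al., 2021), or the gradients may explode.

Noci et al. (2022) showed that rank collapse makes the gradients of the queries and keys vanish. For uniform attention and linear feed-forward layers, they also showed that residual branches of constant strength cause collapse, and that branches of strength $O(1/\sqrt L)$ prevent it. This leaves open whether weakening the attention is the only remedy. A nonlinear feed-forward layer with large weights pushes tokens apart, and can stop the collapse at every depth (Cowsik et al., 2024). In fully connected networks, the collapsing and the exploding phase are separated by the *edge of chaos*, on which neither failure is exponential (Poole et al., 2016; Schoenholz et al., 2017). If Transformers had such an edge, a well-chosen activation would let us keep attention at full strength.

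In this paper, we show that they do not. Up to a finite-width correction, our main result (Theorem 3.3) reads

$$
\text{squared gradient}\ \ge\ (\text{surviving fraction of token diversity})\times\exp\Big(c\sum_{\ell\le L}\alpha_\ell^2\Big),
$$

where $c>0$ does not depend on the depth, the width, the sequence length or the input. We develop this inequality in two directions.

Firstly, we determine how strong the attention branches can be. Bounded gradients and separated tokens together force $\sum_\ell\alpha_\ell^2=O(1)$. At constant strength, either the query and key gradients vanish exponentially or the input gradient explodes exponentially. An explicit activation attains our rate.

Secondly, we examine two common changes of architecture. A causal mask leaves the trade-off exponential, and PRE-LN still obeys a polynomial one.

The mechanism is as follows. The rows of an attention matrix sum to one, so attention amplifies a perturbation common to all tokens more than it amplifies the differences between them. A nonlinearity can damp the common perturbation by sending it in different directions at different tokens. A convexity argument shows that it must then amplify the perturbation of each individual token more than the differences. A weighted geometric mean of the two sensitivities therefore outgrows the token diversity in every block.

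## 2 Background

**Transformers.** The tokens are unit vectors $x_1,\dots,x_n\in\mathbb R^d$, and layer normalization is $N(h)=h/\|h\|$. Multiplying the tokens by $\sqrt d$ recovers the usual RMS normalization and fan-in initialization. Each of the $L$ blocks is an attention sublayer followed by a feed-forward sublayer. A sublayer computes a *branch* $y=(y_1,\dots,y_n)$ and, in the POST-LN architecture, returns

$$
x_i'=N(x_i+W^Oy_i), \tag{1}
$$

where $W^O$ has $d$ rows and independent $\mathcal N(0,1/d)$ entries.

The attention branch has $H$ heads of dimension $d_k=d/H$, strength $\alpha$ and inverse temperature $\tau$:

$$
y_i=\frac{\alpha}{\sqrt d}\Big(\sum_jA^a_{ij}W^V_ax_j\Big)_{a\le H},\qquad
A^a_{ij}=\operatorname{softmax}_j\Big(\frac{\tau\langle W^Q_ax_i,W^K_ax_j\rangle}{\sqrt{d_k}}\Big). \tag{2}
$$

The feed-forward branch has $m$ units, with weights $W^F_a\in\mathbb R^{2\times d}$, biases $b_a\in\mathbb R$ and an activation $\sigma:\mathbb R^2\times\mathbb R\to\mathbb R^2$:

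$$
y_i=m^{-1/2}\big(\sigma(W^F_ax_i,b_a)\big)_{a\le m}. \tag{3}
$$

All weights in (2) and (3) are standard Gaussian, and all weights in the network are independent. The choice $\sigma(g,b)=(s_2\phi(s_1g_1+s_3b),s_4)$ gives an ordinary activation $\phi$ with arbitrary weight variances, bias variances and branch strength. The second coordinate of $g$ allows gated units such as SwiGLU.

The hyperparameters $\alpha_\ell,\tau_\ell,\sigma_\ell$ are deterministic, and may depend on the block $\ell$, on $L$ and on the input. We make one assumption on them throughout.

**Assumption 2.1 (Bounded hyperparameters).** For some $K\ge1$, we have $\alpha_\ell,\tau_\ell\in[0,K]$ and $d\le m\le Kd$. Each $\sigma_\ell$ is locally Lipschitz, and $\|\sigma_\ell(w)\|+\|D\sigma_\ell(w)\|_F\le K(1+\|w\|^2)$ wherever it is differentiable.

**Rank Collapse.** We measure the diversity of a sequence by its squared diameter

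$$
\mathcal D(x)=\max_{i,j}\|x_i-x_j\|^2 .
$$

We write $x^\ell$ for the output of block $\ell$ and $\mathcal D_\ell=\mathcal D(x^\ell)$. The input $x^0$ is any fixed sequence of unit vectors with $\mathcal D_0>0$. Rank collapse means that $\mathcal D_\ell$ tends to zero.

**Exploding Gradients.** Fix any unit vector $e$ orthogonal to the input tokens, and add $te$ to each of them. A dot denotes the derivative in $t$ at $t=0$. Define

$$
\Gamma_\ell=\min_i\|\dot x_i^\ell\|^2 .
$$

This is a squared directional derivative with respect to a bias of the embedding layer, read at the least sensitive output token. It is also a lower bound on the squared operator norm of the input-output Jacobian. Note that $\Gamma_0=1$.

**Finite Width.** For a failure probability $\delta\in(0,1)$, set

$$
p=2+\log(dL/\delta),\qquad \varepsilon=p^4\big(\sqrt{n/d}+1/\sqrt H\big).
$$

The letters $C,c$ denote positive constants that depend only on $K$ and may change from line to line. If all $\tau_\ell=0$, attention is uniform and the model does not depend on $H$. In that case one may take $H=d$ in the definition of $\varepsilon$, even for a single head.

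## 3 Theoretical Results

### 3.1 Propagation of Tokens and Perturbations through a Sublayer

Our starting point is that both branches have the form

$$
y_i=M^{-1/2}\big(F_a(Q_ax_i)\big)_{a\le M}, \tag{4}
$$

where the pairs $(F_a,Q_a)$ are i.i.d., and $Q_a$ is a standard Gaussian matrix independent of the random function $F_a$. For (3), take $M=m$, $Q_a=W^F_a$ and $F_a=\sigma(\cdot,b_a)$. For (2), take $M=H$, $Q_a=W_a^Q$ and

$$
F_a(g)=\frac{\alpha}{\sqrt{d_k}}\sum_j\operatorname{softmax}_j\Big(\frac{\tau\langle g,W^K_ax_j\rangle}{\sqrt{d_k}}\Big)W^V_ax_j .
$$

Thus a head acts as an activation function that depends on the sequence but is the same for all its tokens.

Define the kernel $\psi(t)=\mathbb E\langle F(g),F(g')\rangle$, where $g,g'$ are standard Gaussian vectors with correlation $t$, independent of $F$. Let $\rho_{ij}=\langle x_i,x_j\rangle$, $\rho=\min_{i,j}\rho_{ij}$ and $\rho_+=\max(\rho,0)$. The average expansion of the diameter by the branch is

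$$
\kappa=\max_{i,j}\frac{2(\psi(1)-\psi(\rho_{ij}))}{\mathcal D(x)},
$$

with $\kappa=0$ if $\mathcal D(x)=0$.

**Lemma 3.1 (Expansion of the diameter).** *For both branches, $\psi$ is a power series with nonnegative coefficients, and*

$$
\kappa\le\tfrac12\big(\psi'(1)+\psi'(\rho_+)\big)\le\psi'(1).
$$

*For attention, we also have $\psi(1)\le\alpha^2$ and $\kappa\le\eta\alpha^2$, where $\eta=1-e^{-2\tau^2}<1$.*

To a sequence $h$ with perturbation $\dot h$, we associate an *individual* and a *collective* sensitivity:

$$
\mathcal I(h)=\min_i\operatorname{dist}^2(\dot h_i,\mathbb Rh_i),\qquad
\mathcal C(h)=\operatorname{dist}^2\big(\operatorname{conv}\{\dot h_i\}_i,\ \operatorname{span}\{h_j\}_j\big).
$$

The second is large when all the $\dot h_i$ share a large component orthogonal to the tokens. We have $\mathcal C\le\mathcal I$ and $\mathcal I(x^\ell)=\Gamma_\ell$.

**Lemma 3.2 (Propagation through a sublayer).** *Fix unit tokens $x_i$ and perturbations $\dot x_i\perp x_i$. Let $\lambda=\alpha^2$ for attention, and $\lambda=\psi'(\rho_+)$ for the feed-forward branch. If $C\varepsilon\le1$, then with probability at least $1-\delta/(2L)$ the output of (1) satisfies*

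$$
\mathcal D(x')\le e^{C\varepsilon}\frac{1+\kappa}{1+\psi(1)}\mathcal D(x),
$$

$$
\mathcal I(x')\ge e^{-C\varepsilon}\frac{1+\psi'(1)}{1+\psi(1)}\mathcal I(x),\qquad
\mathcal C(x')\ge e^{-C\varepsilon}\frac{1+\lambda}{1+\psi(1)}\mathcal C(x).
$$

The errors are multiplicative, however close the tokens are and however unequal their perturbations are. We can therefore iterate the lemma without keeping the network close to a mean-field trajectory.

### 3.2 Exploding Gradients in the Absence of Rank Collapse

Let $R>1$ satisfy $1+\mathbb E\|D_g\sigma_\ell(g,b)\|_F^2\le R$ for all $\ell$, where $(g,b)$ is standard Gaussian. Set

$$
\theta=\frac{\log\big(2R/(R+1)\big)}{\log R}\in\big(0,\tfrac12\big),\qquad \eta_\ell=1-e^{-2\tau_\ell^2}.
$$

**Theorem 3.3 (No edge of chaos).** *If $C\varepsilon\le1$, then with probability at least $1-\delta$ the POST-LN Transformer satisfies, for all $\ell\le L$,*

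$$
\Gamma_\ell\ \ge\ e^{-C\ell\varepsilon}\ \frac{\mathcal D_\ell}{\mathcal D_0}\ \prod_{k=1}^{\ell}\Big(\frac{1+\alpha_k^2}{1+\eta_k\alpha_k^2}\Big)^{\theta}. \tag{5}
$$

The proof follows the ratio $\mathcal I^{1-\theta}\mathcal C^\theta/\mathcal D$ through the network. The normalizing factor $1+\psi(1)$ cancels from it. By Lemma 3.1, a feed-forward sublayer cannot decrease the ratio, and an attention sublayer must increase it, up to the finite-width error. The details are in Appendix A.4.

For a fixed strength $\alpha>0$, the theorem gives $\Gamma_L\ge e^{c\alpha^2L}\mathcal D_L/\mathcal D_0$ as soon as $\varepsilon\le c\alpha^2$. It is enough to have $d\ge Cnp^8/\alpha^4$ and $H\ge Cp^8/\alpha^4$.

As an example, take uniform attention, $\alpha=1$ and $R=2$. This is the value of $R$ for a He-initialized ReLU branch. Every choice of activations with this value of $R$ obeys

$$
\Gamma_L\ge e^{-CL\varepsilon}\Big(\frac43\Big)^L\frac{\mathcal D_L}{\mathcal D_0}.
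$$

Without attention, the product in (5) equals one, which leaves room for the classical edge of chaos.

### 3.3 The Necessity of Scaling the Attention Branches

Write $S_\ell=\sum_{k\le\ell}\alpha_k^2$.

**Corollary 3.4.** *Suppose that $C\varepsilon\le1$.*

*(i) If, for some $B\ge1$, the event $\{\Gamma_L\le B,\ \mathcal D_L\ge\mathcal D_0/B\}$ has probability greater than $\delta$, then*

$$
S_L\le C(\log B+L\varepsilon).
$$

*(ii) With probability at least $1-\delta$, for every $\ell<L$ and every token $i$, the attention branch of block $\ell+1$ satisfies*

$$
\Big\|\frac{\partial y_i}{\partial(W^Q,W^K)}\Big\|_F\le Cp\,e^{-cS_\ell+C\ell\varepsilon}\,\Gamma_\ell .
$$

Suppose that the blocks have equal strength and that the network is wide enough for $L\varepsilon=O(1)$. By (i), a constant $B$ requires $\alpha=O(1/\sqrt L)$. Even a polynomial $B$ requires $\alpha=O(\sqrt{\log L/L})$. Part (ii) removes the hypothesis of collapse from the vanishing-gradient theorem of Noci et al. (2022). Relative to $\Gamma_\ell$, the query and key gradients vanish whether or not the tokens collapse.

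The next result shows that the rate in (5) is attained.

**Theorem 3.5 (Sharpness).** *Take orthonormal inputs, $\tau_\ell=0$ and $\sigma_\ell(g,b)=(\alpha_\ell(g_1^2-1)/2,\,0)$. Fix $L$, let $d\to\infty$, and then let $n\to\infty$. In probability,*

$$
\frac{\mathcal D_L}{\mathcal D_0}\to1,\qquad
\Gamma_L\to(1+S_L)\prod_{\ell=1}^L\frac{2(1+\alpha_\ell^2)}{2+\alpha_\ell^2}.
$$

For equal strengths, this activation has $R=1+\alpha^2$. Each factor in (5) is then $R^\theta=2(1+\alpha^2)/(2+\alpha^2)$, which is the base in Theorem 3.5. Hence no larger base is valid uniformly in $n$. In particular, $4/3$ is optimal. The same example has bounded gradients and no collapse whenever $S_L=O(1)$, so Corollary 3.4(i) has the correct order.

### 3.4 Do PRE-LN or Causal Masks Remove the Trade-off?

In the PRE-LN architecture (Xiong et al., 2020), the residual stream starts at $h=x^0$ and is updated by $h_i'=h_i+W^Oy_i$. The branches and the output use the normalized tokens $x_i=N(h_i)$. Under a causal mask, the sum and the softmax in (2) range over $j\le i$.

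**Theorem 3.6.** *Let $\alpha_\ell=\alpha>0$ and $\tau_\ell=\tau$, and put $\eta=1-e^{-2\tau^2}$. Each of the following holds with probability at least $1-\delta$.*

*(i) Consider unmasked PRE-LN, with $\mathbb E\|\sigma_\ell(g,b)\|^2=\nu>0$ for all $\ell$. If $CL^2\varepsilon\le1$, then for some $c'=c'(K,\nu)>0$,*

$$
\Gamma_L\ge c'L^{\beta}\,\frac{\mathcal D_L}{\mathcal D_0},\qquad \beta=\frac{(1-\eta)\alpha^2}{2(\alpha^2+\nu)}.
$$

*(ii) Consider causal POST-LN, with $\langle x^0_i,x^0_1\rangle\ge0$ for all $i$. If $Cn\varepsilon\le\alpha^2$, then*

$$
\|\dot x_1^L\|^2\ge\frac1{4n}\exp\Big(\frac{(1-\eta)\alpha^2L}{4(1+\alpha^2)}\Big)\frac{\mathcal D_L}{\mathcal D_0}.
$$

In (i), the growth of the residual stream gives block $\ell$ an effective strength of order $1/\sqrt\ell$. The sum of the squared strengths then diverges logarithmically. In (ii), the first token evolves alone. Its gradient records all the expansion of the feed-forward layers, while attention draws the other tokens towards it.

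## 4 Related Work

The edge of chaos was introduced for deep networks by Poole et al. (2016) and Schoenholz et al. (2017). Hayou et al. (2019) and Martens et al. (2021) turned it into methods for designing activations. The power-series description of kernels that we use is that of Daniely et al. (2016). An earlier impossibility result in the same spirit is due to Yang et al. (2019), who showed in a mean-field model that changing the activation cannot remove the gradient explosion caused by batch normalization.

For Transformers, the fact that attention amplifies the mean token by an extra factor $1+\alpha^2$ is contained in the linear analysis of Noci et al. (2022). Nait Saada et al. (2025) link the spectral gap of attention matrices to both collapse and exploding gradients.

Two works are closest to ours. Cowsik et al. (2024) compute an angle exponent and a gradient exponent in a mean-field model with symmetric token configurations, and recommend initializing where both vanish. For the architecture studied here, Theorem 3.3 shows that these two goals are incompatible at any fixed attention strength. The preprint *Clustering and trainability thresholds for deep stochastic transformers* distinguishes perturbations that separate the tokens of a cluster from those that move them together. It computes their growth rates in a continuous-depth, infinite-width model. Our two sensitivities extend this distinction to arbitrary configurations, and our inequality holds at finite width over all admissible layer-dependent designs.

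Giorlandino and Goldt (2026) derive trainability diagrams in the long-sequence limit. Alekseev (2026) derives Jacobian recursions for uniform attention, including cross-token terms and the power-law growth under PRE-LN. Fedorov et al. (2026) and Koubbi et al. (2026) study scaling limits of the forward pass, and Wang et al. (2026) study collapse during training.

Finally, He et al. (2023) and Noci et al. (2023) obtain good propagation by modifying attention itself, making it close to the identity or centering it. These designs lie outside (2), and our result explains why shaping the activation alone could not have replaced them.

## 5 Conclusions and Future Work

We proved that token diversity and gradient stability cannot both be maintained in a POST-LN Transformer unless $\sum_\ell\alpha_\ell^2$ stays bounded. For uniform attention, we gave activations that attain the resulting exponential rate. The $1/\sqrt L$ scaling is thus imposed by attention, whichever feed-forward layers accompany it.

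Our results concern initialization and do not bound training time. At nonzero inverse temperature, we need many heads, and we do not claim that the dependence on $\tau$ is sharp. Positional information added to the input is covered, but rotary encodings and sliding windows are not. It would be interesting to know whether such position-dependent attention can restore an edge of chaos.

# Appendix

## A Proof of Theorems

### A.1 Preliminaries

We always condition on the preceding sublayers, so the input of a sublayer and its perturbation are fixed. The arguments of $\sigma$ are then standard Gaussian vectors, and the arguments of $N$ are almost surely nonzero. By Rademacher's theorem and the chain rule, all derivatives below exist almost surely.

We may assume that $\varepsilon$ is smaller than any given constant, so that $n<d$. We say that an estimate holds *with high probability* (w.h.p.) if its failure probability can be made at most $e^{-Ap}$, for any fixed $A$, by enlarging the constants. We use at most $CLd^3$ such estimates, so for a suitable $A=A(K)$ they hold together with probability at least $1-\delta$. The notation $u=e^{\pm s}v$ means $e^{-s}v\le u\le e^sv$.

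We use three standard facts.

- **(F1)** For a standard Gaussian $k\times r$ matrix, with probability at least $1-2e^{-t^2/2}$, the norm is at most $\sqrt k+\sqrt r+t$ and, if $k\ge r$, the least singular value is at least $\sqrt k-\sqrt r-t$ (Davidson and Szarek, 2001).
- **(F2)** For i.i.d. real $Z_a$ and $q\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|M^{-1}\sum_{a\le M}Z_a-\mathbb EZ_1\|_{L^q}\le C\sqrt{q/M}\,\|Z_1\|_{L^q}$.
- **(F3)** If $u$ is centered Gaussian with covariance at most $s^2I$, and $\Pi$ is a fixed orthogonal projection of rank $r$, then $\|\Pi u\|^2\le Cs^2rp$ w.h.p.

**Lemma A.1 (Skip connection and normalization).**

*(i) Fix $h,\dot h,y,\dot y$, and let $h_i'=h_i+W^Oy_i$. W.h.p., $\|h'_i\|^2=e^{\pm C\varepsilon}(\|h_i\|^2+\|y_i\|^2)$ and*

$$
\mathcal D(h')\le e^{C\varepsilon}(\mathcal D(h)+\mathcal D(y)),
$$

$$
\mathcal I(h')\ge e^{-C\varepsilon}(\mathcal I(h)+\mathcal I(y)),\qquad
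\mathcal C(h')\ge e^{-C\varepsilon}(\mathcal C(h)+\mathcal C(y)).
$$

*(ii) If $x_i=N(h_i)$ and $0<r_-\le\|h_i\|\le r_+$ for all $i$, then*

$$
\mathcal D(x)\le\mathcal D(h)/r_-^2,\qquad \mathcal I(x)\ge\mathcal I(h)/r_+^2,\qquad \mathcal C(x)\ge\mathcal C(h)/r_+^2 .
$$

*Proof.* (i) Let $E_1=\operatorname{span}\{h_i,\dot h_i\}$ and $E_2=\operatorname{span}\{y_i,\dot y_i\}$, both of dimension at most $2n$. Apply (F1) to the restriction of $W^O$ to $E_2$, and to this restriction followed by the projection onto $E_1$. W.h.p., the first map has singular values $1+O(\varepsilon)$ and the second has norm $O(\varepsilon)$. Hence

$$
\|u+W^Ov\|^2=e^{\pm C\varepsilon}(\|u\|^2+\|v\|^2)\qquad\text{for all }u\in E_1,\ v\in E_2. \tag{6}
$$

Each quantity in the statement is a maximum or a minimum of such squared norms. The claims follow by optimizing the two summands separately.

(ii) The first bound follows from the identity

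$$
\|N(u)-N(v)\|^2=\frac{\|u-v\|^2-(\|u\|-\|v\|)^2}{\|u\|\,\|v\|}. \tag{7}
$$

Modulo $\mathbb Rh_i$, we have $\dot x_i=\dot h_i/\|h_i\|$, which gives the second bound. Modulo $\operatorname{span}\{h_j\}$, a convex combination of the $\dot x_i$ is therefore a convex combination of the $\dot h_i$ multiplied by a number at least $1/r_+$. This gives the third. ∎

The next lemma controls the contribution of the values, with no information on the attention weights beyond their being probabilities. The symbol $\odot$ denotes the entrywise product.

**Lemma A.2.** *Let $g\in\mathbb R^d$ be standard Gaussian, and let $E$ be a fixed subspace of dimension at most $2n$. W.h.p., simultaneously for all $z\in[1,\infty)^d$ and $v\in E$,*

$$
\|z\odot g-v\|^2\ge(1-C\varepsilon)d .
$$

*Proof.* Let $\tilde v_r$ be the point of $[-|g_r|,|g_r|]$ nearest to $v_r$. The projection onto this interval is 1-Lipschitz and sends $z_rg_r$ to $g_r$. Thus

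$$
(z_rg_r-v_r)^2\ge(g_r-\tilde v_r)^2\ge g_r^2-2g_r\tilde v_r .
$$

Moreover,

$$
\tilde v_r=|g_r|\int_0^1\big(\mathbf 1\{v_r/t>|g_r|\}-\mathbf 1\{-v_r/t>|g_r|\}\big)\,dt .
$$

It follows that $\sum_rg_r\tilde v_r\le2\max_T|\sum_{r\in T}g_r|g_r||$, where $T$ ranges over the sets $\{r:v'_r>|g_r|\}$ with $v'\in E$.

Condition on the numbers $|g_r|$. The sets $T$ are positivity sets of vectors in a fixed space of dimension at most $2n+1$. By the Sauer–Shelah lemma, there are at most $(d+1)^{2n+1}$ of them. The signs of the $g_r$ are independent and uniform, so Hoeffding's inequality and a union bound show that the maximum is at most $C(np\sum_rg_r^4)^{1/2}$ w.h.p. We conclude using $\max_rg_r^2\le Cp$ and $\|g\|^2\ge d-C\sqrt{dp}$, which also hold w.h.p. ∎

### A.2 Proof of Lemma 3.1

Given $F$, expand it in Hermite polynomials, and then average over $F$. Both $F$ and $DF$ are square integrable. Orthogonality of the Hermite polynomials gives, for $t\in[-1,1]$,

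$$
\psi(t)=\sum_{r\ge0}c_rt^r\ \text{ with }c_r\ge0,\qquad
\psi'(t)=\mathbb E\langle DF(g),DF(g')\rangle_F . \tag{8}
$$

In particular, $\psi'$ is nonnegative, nondecreasing and convex on $[0,1]$.

Recall that $\mathcal D(x)=2(1-\rho)$. If $\rho\ge0$, the trapezoid inequality for convex functions gives

$$
\psi(1)-\psi(\rho_{ij})\le\int_\rho^1\psi'\le(1-\rho)\frac{\psi'(1)+\psi'(\rho)}2 .
$$

If $\rho<0$, then $\rho_{ij}^r\ge\rho$ for all $r\ge1$, and hence

$$
\psi(1)-\psi(\rho_{ij})\le(1-\rho)(\psi(1)-\psi(0))\le(1-\rho)\frac{\psi'(1)+\psi'(0)}2 .
$$

This proves the first claim.

Now consider one attention head. Averaging over $W^V$ gives $\psi(1)=\alpha^2\mathbb E\|\sum_lA_{il}x_l\|^2\le\alpha^2$. It also gives

$$
2(\psi(1)-\psi(\rho_{ij}))=\alpha^2\,\mathbb E\Big\|\sum_l(A_{il}-A_{jl})x_l\Big\|^2\le\alpha^2\,\mathcal D(x)\,\mathbb E\,\mathrm{TV}(A_i,A_j)^2 .
$$

The last step is Dobrushin's bound: the sum equals the total variation distance times the difference of two points of $\operatorname{conv}\{x_l\}$.

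Put $\tilde q_i=\tau W^Qx_i/\sqrt{d_k}$ and $k_l=W^Kx_l$. The sum of the two Kullback–Leibler divergences between the rows $A_i$ and $A_j$ is

$$
J=\Big\langle\tilde q_i-\tilde q_j,\ \sum_l(A_{il}-A_{jl})k_l\Big\rangle .
$$

Gaussian integration by parts in $W^K$ yields

$$
\mathbb E\Big[\sum_lA_{il}k_l\,\Big|\,W^Q\Big]=\tilde q_i\ \mathbb E\Big[1-\Big\|\sum_lA_{il}x_l\Big\|^2\,\Big|\,W^Q\Big],
$$

and this vector has norm at most $\|\tilde q_i\|$. Hence $\mathbb EJ\le\mathbb E(\|\tilde q_i\|+\|\tilde q_j\|)^2\le4\tau^2$. The inequality $\mathrm{TV}^2\le1-e^{-\mathrm{KL}}$ of Bretagnolle and Huber (1979), applied to the smaller divergence, gives $\mathrm{TV}^2\le1-e^{-J/2}$. By Jensen's inequality, $\mathbb E\,\mathrm{TV}^2\le1-e^{-2\tau^2}$. ∎

### A.3 Proof of Lemma 3.2

We first treat the branch alone.

**Lemma A.3 (Propagation through a branch).** *In the setting of Lemma 3.2, w.h.p., $\big|\|y_i\|^2-\psi(1)\big|\le C\varepsilon$ for all $i$, and*

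$$
\mathcal D(y)\le(\kappa+C\varepsilon)\mathcal D(x),\qquad
\mathcal I(y)\ge(\psi'(1)-C\varepsilon)\mathcal I(x),\qquad
\mathcal C(y)\ge(\lambda-C\varepsilon)\mathcal C(x).
$$

*Proof.* **Moments.** For $q\ge p$ and any fixed $z\in\mathbb R^d$, we claim that

$$
\begin{gathered}
\|F(Qx_i)\|_{L^q}\le Cq^{3/2},\qquad \|DF(Qx_i)Qz\|_{L^q}\le Cq^{3/2}\|z\|,\\
\|F(Qx_i)-F(Qx_j)\|_{L^q}\le Cq^{3/2}\|x_i-x_j\| .
\end{gathered} \tag{9}
$$

For the feed-forward branch, this follows from Assumption 2.1 and Hölder's inequality.

For attention, let $V=\max_j\|W^Vx_j\|/\sqrt{d_k}$. Since $q\ge\log n$, a maximum over tokens increases an $L^q$ bound by at most a constant factor, so $\|V\|_{L^q}\le C\sqrt q$. We have $\|F(g)\|\le\alpha V$. The softmax is 2-Lipschitz from $\ell^\infty$ to $\ell^1$, so

$$
\|F(g)-F(g')\|\le2\alpha\tau V\max_j|\langle g-g',W^Kx_j\rangle|/\sqrt{d_k}.
$$

Given $W^K$, the variable $\langle Qz,W^Kx_j\rangle/\sqrt{d_k}$ is Gaussian, and so its $L^q$ norm is at most $Cq\|z\|$. This proves (9).

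By (F2) and Markov's inequality with $q$ a large multiple of $p$, the average over $a$ of an inner product of two vectors from (9) is w.h.p. within $Cp^{7/2}/\sqrt M\le C\varepsilon$ of its mean. This error is multiplied by the corresponding factors $\|z\|$ or $\|x_i-x_j\|$. The claims on $\|y_i\|^2$ and $\mathcal D(y)$ follow.

Next, take a unit vector $z\perp x_i$ in (9) and average over $Qz$, which is independent of $(F,Qx_i)$. This bounds the $L^q$ norm of $\|DF(Qx_i)\|_F$ by $Cq^{3/2}$. Thus, w.h.p.,

$$
\max_{a,i}\|DF_a(Q_ax_i)\|_F^2\le Cp^3. \tag{10}
$$

**Individual sensitivity.** Fix $i$ and write $\dot y_i=u_i+r_i$, where

$$
u_i=M^{-1/2}\big(DF_a(Q_ax_i)\,Q_a\dot x_i\big)_{a\le M}.
$$

The term $r_i$ accounts for the change in the keys and values, and is zero for the feed-forward branch. By (8) and the concentration above, $\|u_i\|^2\ge(\psi'(1)-C\varepsilon)\|\dot x_i\|^2$ w.h.p.

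Condition on the vectors $Q_ax_i$ and on all branch weights other than the $Q_a$. This fixes $y_i$ and $r_i$. Since $\dot x_i\perp x_i$, the vector $u_i$ is conditionally centered Gaussian. By (10), its covariance is at most $Cp^3\|\dot x_i\|^2I/M$. Let $\Pi$ project onto $\operatorname{span}\{y_i,r_i\}$. Then (F3) gives, w.h.p.,

$$
\operatorname{dist}^2(\dot y_i,\mathbb Ry_i)\ge\|u_i\|^2-\|\Pi u_i\|^2\ge(\psi'(1)-C\varepsilon)\|\dot x_i\|^2 .
$$

**A common direction.** We may assume that $\gamma=\sqrt{\mathcal C(x)}$ is positive. Project the $\dot x_i$ onto the orthogonal complement of the tokens. Let $w$ be the unit vector towards the point of least norm in the convex hull of these projections. Then

$$
w\perp x_j\ \text{ for all }j,\qquad \dot x_i=\gamma_iw+\zeta_i,\qquad \gamma_i\ge\gamma,\qquad \zeta_i\perp w .
$$

**Collective sensitivity, feed-forward branch.** Condition on the biases and on the restrictions of the $Q_a$ to $w^\perp$. This fixes the $y_i$, and also their derivatives $r_i$ in the directions $\zeta_i$. We have $\dot y_i=r_i+\gamma_iu_i$, where now

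$$
u_i=m^{-1/2}\big(DF_a(Q_ax_i)\,Q_aw\big)_{a\le m}
$$

is conditionally centered Gaussian. Let $\Pi$ project onto $\operatorname{span}\{y_j,r_j\}_j$, which has dimension at most $2n$. By (10) and (F3), $\|\Pi u_i\|^2\le Cp^4n/m\le C\varepsilon$ for all $i$, w.h.p. By (8) and unconditional concentration, $|\langle u_i,u_j\rangle-\psi'(\rho_{ij})|\le C\varepsilon$ for all $i,j$, w.h.p.

Modulo the range of $\Pi$, each convex combination of the $\dot y_i$ equals $\bar\gamma\sum_i\pi_iu_i$ for some $\bar\gamma\ge\gamma$ and some probability vector $\pi$. Its squared distance to $\operatorname{span}\{y_j\}$ is therefore at least

$$
\gamma^2\Big\|(I-\Pi)\sum_i\pi_iu_i\Big\|^2\ge\gamma^2\Big(\sum_{i,j}\pi_i\pi_j\psi'(\rho_{ij})-C\varepsilon\Big).
$$

If $\rho\ge0$, the double sum is at least $\psi'(\rho)$ by monotonicity. In all cases it is at least $\psi'(0)$, because entrywise powers of the Gram matrix $(\rho_{ij})$ are positive semidefinite. Hence it is at least $\psi'(\rho_+)$.

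**Collective sensitivity, attention branch.** Condition on all the $W^Q_a$ and $W^K_a$, and on the restrictions of the $W^V_a$ to $w^\perp$. This fixes the $y_i$, the attention weights and their derivatives. The vector $g=(W^V_aw)_{a\le H}\in\mathbb R^d$ remains standard Gaussian. For some fixed vectors $r_i$, we have

$$
\dot y_i=r_i+\frac{\alpha}{\sqrt d}\Big(\Big(\sum_jA^a_{ij}\gamma_j\Big)W^V_aw\Big)_{a\le H}.
$$

The rows of $A^a$ are probability vectors, so $\sum_jA^a_{ij}\gamma_j\ge\gamma$. Modulo $E=\operatorname{span}\{y_j,r_j\}_j$, every convex combination of the $\dot y_i$ thus equals $\alpha\gamma d^{-1/2}z\odot g$ for some $z\in[1,\infty)^d$. Lemma A.2 gives $\mathcal C(y)\ge(1-C\varepsilon)\alpha^2\gamma^2$. ∎

To prove Lemma 3.2, apply Lemma A.1(i) with $h=x$ and insert the bounds of Lemma A.3. Since $\kappa,\psi'(1),\lambda\ge0$, the additive errors in $1+\kappa$, $1+\psi'(1)$ and $1+\lambda$ become factors $e^{\pm C\varepsilon}$. All the squared norms $\|h_i'\|^2$ equal $e^{\pm C\varepsilon}(1+\psi(1))$. Lemma A.1(ii) now gives the three inequalities. ∎

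### A.4 Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* With probability at least $1-\delta$, Lemma 3.2 holds in all $2L$ sublayers. At the input, $\mathcal I=\mathcal C=1$. Multiplying the inequalities gives

$$
\Gamma_\ell\ge\mathcal I(x^\ell)^{1-\theta}\mathcal C(x^\ell)^\theta\ge e^{-C\ell\varepsilon}\frac{\mathcal D_\ell}{\mathcal D_0}\prod G,\qquad
G=\frac{(1+\psi'(1))^{1-\theta}(1+\lambda)^\theta}{1+\kappa},
$$

where the product runs over the first $2\ell$ sublayers.

For a feed-forward sublayer, $1+\psi'(1)\le R$ by (8). Hence

$$
s=\frac{1+\psi'(\rho_+)}{1+\psi'(1)}\in[1/R,1].
$$

Lemma 3.1 gives $G\ge2s^\theta/(1+s)$. By the definition of $\theta$, the concave function $s^\theta$ equals $(1+s)/2$ at both endpoints of $[1/R,1]$. Therefore $G\ge1$.

For an attention sublayer, Lemma 3.1 gives both $\kappa\le\psi'(1)$ and $\kappa\le\eta\alpha^2$. Thus

$$
1+\kappa\le(1+\psi'(1))^{1-\theta}(1+\eta\alpha^2)^\theta,
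\qquad\text{and so}\qquad
G\ge\Big(\frac{1+\alpha^2}{1+\eta\alpha^2}\Big)^\theta .
$$

This proves (5). ∎

*Proof of Corollary 3.4.* Under Assumption 2.1, we can take $R\le C$, so that $\theta\ge c$. The logarithm of the $k$-th factor in (5) is then at least $c\alpha_k^2$. Hence

$$
\mathcal D_\ell/\mathcal D_0\le e^{-cS_\ell+C\ell\varepsilon}\,\Gamma_\ell . \tag{11}
$$

The event in (i) intersects the event on which (11) holds, which proves (i).

For (ii), write $q_j,k_j,v_j$ for the queries, keys and values of one head in block $\ell+1$. W.h.p., for all heads and tokens,

$$
\|q_j\|^2\le Cpd_k,\qquad \|k_j-k_l\|^2+\|v_j-v_l\|^2\le Cpd_k\mathcal D_\ell .
$$

Let $z_j$ be the logits of row $i$, and let $\bar v=\sum_jA_{ij}v_j$. The differential of $\bar v$ with respect to the logits is $\sum_jA_{ij}(v_j-\bar v)\,\mathrm d(z_j-z_1)$. The gradients of $z_j-z_1$ with respect to $W^Q$ and $W^K$ are

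$$
\tau(k_j-k_1)x_i^\top/\sqrt{d_k}\qquad\text{and}\qquad\tau q_i(x_j-x_1)^\top/\sqrt{d_k}.
$$

Both have Frobenius norm at most $C\sqrt{p\mathcal D_\ell}$. So the Jacobian of $\bar v$ has Frobenius norm at most $Cp\sqrt{d_k}\,\mathcal D_\ell$. Multiplying by $\alpha/\sqrt d$ and summing the squares over the $H$ heads bounds the Jacobian of $y_i$ by $Cp\mathcal D_\ell$. Now apply (11) and $\mathcal D_0\le4$. ∎

### A.5 Proof of Theorem 3.5

Fix $n$ and take $H=d$. We show by induction over the sublayers that there are numbers $\rho,u,v$ such that, in probability as $d\to\infty$,

$$
\|\dot x_i\|^2\to u,\qquad \langle x_i,x_j\rangle\to\rho,\quad \langle\dot x_i,\dot x_j\rangle\to v\ \ (i\ne j),\qquad \langle x_i,\dot x_j\rangle\to0\ \ (\text{all }i,j).
$$

Initially, $(\rho,u,v)=(0,1,1)$.

By Chebyshev's inequality, the Gram matrix of $(y,\dot y)$ approaches its conditional mean, which here is a polynomial in the Gram matrix of $(x,\dot x)$. In the limit, the Gaussian projections of $x$ and of $\dot x$ are independent. Since $\dot y$ is linear in the latter, $\langle y_i,\dot y_j\rangle\to0$. By (6), the skip connection adds the two limiting Gram matrices. Normalization then divides the sum by the common squared norm of the tokens.

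For uniform attention, with $\bar\rho=\rho+(1-\rho)/n$ and $\bar v=v+(u-v)/n$, this gives

$$
(\rho,u,v)\mapsto\frac{(\rho+\alpha^2\bar\rho,\ u+\alpha^2\bar v,\ v+\alpha^2\bar v)}{1+\alpha^2\bar\rho}.
$$

The feed-forward kernel is $\psi(t)=\alpha^2t^2/2$, so that sublayer acts by

$$
(\rho,u,v)\mapsto\frac{(\rho+\alpha^2\rho^2/2,\ (1+\alpha^2)u,\ (1+\alpha^2\rho)v)}{1+\alpha^2/2}.
$$

This completes the induction.

Both maps are continuous in $(1/n,\rho,u,v)$ for $\rho\in[0,1]$. At $1/n=0$, the correlation $\rho$ stays zero, so $\mathcal D_L=\mathcal D_0=2$ in the limit. Block $\ell$ then acts by

$$
(u,v)\mapsto\frac{2(1+\alpha_\ell^2)}{2+\alpha_\ell^2}\,(u+\alpha_\ell^2v,\ v).
$$

Iterating gives the stated limit of $\Gamma_L$. ∎

### A.6 Proof of Theorem 3.6

**PRE-LN.** At the input of a sublayer, let $r^2$ be one plus the sum of $\psi(1)$ over the preceding sublayers. By Lemmas A.1(i) and A.3 and induction, $\|h_i\|^2=e^{\pm CL\varepsilon}r^2$ for all $i$.

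Now apply Lemma A.1(ii), Lemma A.3 and Lemma A.1(i), in this order. Up to factors $e^{\pm CL\varepsilon}$, the sublayer multiplies $\mathcal D(h)$ by at most $1+\kappa/r^2$. It multiplies $\mathcal I(h)$ by at least $1+\psi'(1)/r^2$, and $\mathcal C(h)$ by at least $1+\lambda/r^2$. Since $CL^2\varepsilon\le1$, the accumulated errors and the final normalization cost only a constant factor. Therefore

$$
\Gamma_L\ge c\,\frac{\mathcal D_L}{\mathcal D_0}\prod G,\qquad
G=\frac{\sqrt{(1+\psi'(1)/r^2)(1+\lambda/r^2)}}{1+\kappa/r^2}.
$$

In the feed-forward sublayer of block $\ell$, we have $r^2\ge1+(\ell-1)\nu$. Lemma 3.1 and the identity $(a+b)^2=4ab+(a-b)^2$ give $G^{-2}\le1+C/r^4$. The product of these factors $G$ is thus bounded below in terms of $K$ and $\nu$.

In the attention sublayer of block $\ell$, we have $r^2\le1+(\ell-1)(\alpha^2+\nu)$. Lemma 3.1 gives

$$
G^2\ge\frac{r^2+\alpha^2}{r^2+\eta\alpha^2}\ge1+\frac{2\beta}{\ell+1/\nu}.
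$$

The product of these factors $G$ is at least $c'L^\beta$, which proves (i).

**Causal attention.** Put

$$
u_i=\|x_i-x_1\|^2,\qquad \bar u=\max_iu_i,\qquad U=\max_{i\ge2}\frac{u_i}{i-1},\qquad s=\frac{(1-\eta)\alpha^2}{1+\alpha^2}.
$$

We show that, w.h.p., each block multiplies $U/\|\dot x_1\|^2$ by at most $e^{-s/4}$. We also show that $\bar u\le2+C\varepsilon$ at the input of every block. The latter holds initially by hypothesis.

Consider an attention sublayer, and let $\bar A_{ij}=\mathbb EA_{ij}$. In the notation of Appendix A.2, $1/A_{ij}=\sum_{l\le i}e^{\langle\tilde q_i,k_l-k_j\rangle}$. Given $\tilde q_i$, this has mean at most $ie^{2\|\tilde q_i\|^2}$. Two applications of Jensen's inequality give

$$
\bar A_{ij}\ge(1-\eta)/i\qquad(j\le i). \tag{12}
$$

Define $u_i^*=(u_i+\alpha^2\sum_j\bar A_{ij}u_j)/(1+\alpha^2)$. Since $u_1=0$ and $u_j\le(j-1)U$, inequality (12) implies

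$$
u_i^*\le(1-s/n)\,\bar u,\qquad u_i^*\le(1-s/2)(i-1)U. \tag{13}
$$

As $s\ge c\alpha^2$, the hypothesis $Cn\varepsilon\le\alpha^2$ makes $s/n$ larger than any required constant multiple of $\varepsilon$. In particular, $u_i^*\le2$.

Let $\hat x_i=(x_i,y_i)$. Averaging over the weights gives

$$
\mathbb E\langle\hat x_i,\hat x_1\rangle=(1+\alpha^2)(1-u_i^*/2)\ge0,\qquad 1\le\mathbb E\|\hat x_i\|^2\le1+\alpha^2 .
$$

Thus the expression (7), evaluated at the expected Gram matrix of $(\hat x_i,\hat x_1)$, is at most $u_i^*$.

In each head, the output for token $i$ minus that for token 1 is a convex combination of the vectors $W^V(x_j-x_1)$. By (F2), the quantities $\|\hat x_1\|^2$, $\|\hat x_i\|^2-\|\hat x_1\|^2$ and $\|\hat x_i-\hat x_1\|^2$ are therefore w.h.p. within $C\varepsilon$, $C\varepsilon\sqrt{\bar u}$ and $C\varepsilon\bar u$ of their means. These means are $O(1)$, $O(\sqrt{\bar u})$ and $O(\bar u)$, respectively. Hence (7) gives $\|N(\hat x_i)-N(\hat x_1)\|^2\le u_i^*+C\varepsilon\bar u$. Applying (6) to these two unit vectors and their difference, and then (7) again, we obtain

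$$
u_i'\le u_i^*+C\varepsilon\bar u .
$$

By (13) and $\bar u\le nU$, it follows that $\bar u'\le2$ and $U'\le(1-s/2+Cn\varepsilon)U$.

The first token evolves as a sequence of length one. For such a sequence, $\mathcal C=\|\dot x_1\|^2$ and $\lambda=\psi(1)=\alpha^2$. By Lemma 3.2, attention multiplies $\|\dot x_1\|^2$ by at least $e^{-C\varepsilon}$.

For the feed-forward sublayer, apply Lemma 3.2 to each pair $(x_1,x_i)$ and to $x_1$ alone. Since $\kappa\le\psi'(1)$, the ratio $U/\|\dot x_1\|^2$ grows by a factor of at most $e^{C\varepsilon}$. The incoming correlations $\rho_{i1}$ are nonnegative, so $\rho_{i1}+\psi(\rho_{i1})\ge0$. By concentration and (6), the outgoing correlations with the first token are at least $-C\varepsilon$. This restores $\bar u\le2+C\varepsilon$.

Altogether, a block multiplies $U/\|\dot x_1\|^2$ by at most $e^{C\varepsilon}(1-s/2+Cn\varepsilon)\le e^{-s/4}$. At the input $U\le\mathcal D_0$, and at the output $\mathcal D_L\le4nU$. This proves (ii). ∎
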